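# Linear Sample Complexity in Sliced Wasserstein Distance for Flat and Curved Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for a generative model often replaces the model by $n$ simulations, which are compared with the data in sliced Wasserstein distance. It has been asserted that quasi-Monte Carlo (QMC) reduces the resulting error from $n^{-1/2}$ to nearly $n^{-1}$ in every dimension. We determine when such a rate is possible. For a smooth injective generator with $s$-dimensional Gaussian input, under growth conditions, some choice of $n$ simulations achieves error $n^{-1+o(1)}$ if and only if $s=1$ or the range of the generator is an affine subspace.

The positive half rests on a new randomised point set for Gaussian and other smooth densities. It has equal weights and exact marginals, and it integrates every polyhedron with mean error $O(n^{-1+\varepsilon})$. One such set serves all ReLU networks with a given input distribution. The negative half holds for all point sets and all nonnegative weights: a curved piece of support of dimension $k\ge2$ forces an error of order at least $n^{-1+1/(2k+2)-\varepsilon}$. The term $1/(2k+2)$ cannot be raised above $1/(2k+1)$.

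## 1 Introduction

Many statistical models are specified by a program rather than by a likelihood. A generator $G_\theta$ maps a uniform point of $[0,1]^s$ to a realisation in $\mathbb R^d$, whose law we denote by $\mathbb P_\theta$. To fit such a model, one simulates $n$ realisations and measures the distance between their empirical measure $\mathbb P_\theta^n$ and the data. The sliced Wasserstein distance $SW_1$ is a common choice, both for minimum distance estimation [12] and for approximate Bayesian computation [13], because it can be computed by sorting. The cost of these methods depends on how quickly $SW_1(\mathbb P_\theta,\mathbb P^n_\theta)$ decreases.

Niu, Meier and Briol [16] proposed driving the generator with a QMC point set. For smooth generators they obtained the rate $n^{-1}$, up to logarithms, for the maximum mean discrepancy, the Sinkhorn divergence and the one-dimensional Wasserstein distance. They concluded that the same rate holds for $SW_1$ in every dimension, and recommended this case for further study. However, their one-dimensional theorem assumes $s=d=1$, and slicing reduces $d$ without reducing $s$. The question was therefore left unsettled, even for a bivariate Gaussian.

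Discrepancy theory gives evidence in both directions. The distance $SW_1$ is the $L^1$ norm of the discrepancy over half-spaces. For the $L^2$ and supremum norms, the optimal rate on a cube is only $n^{-1/2-1/(2d)}$ [1, 11]. This is also the standard bound for scrambled nets applied to indicator functions [10]. Yet the $L^1$ norm can be as small as $n^{-1}$, up to logarithms, for uniform distributions on planar convex bodies [3] and on cubes [6]. We know of no comparable result for equal weights and a smooth non-uniform density.

We show that the deciding property is the curvature of the support.

- **Theorem 1** gives the rate $n^{-1+\varepsilon}$, in every dimension, for piecewise affine images of a large class of smooth densities. These include Gaussians, g-and-k distributions and ReLU networks with Gaussian input.
- **Theorem 2** shows that any curvature in a support of dimension at least two costs a power of $n$, however the simulations are chosen. In particular, the assertion in [16] fails for the polynomial generator $G(u)=(u_1,u_2,u_1^2)$.
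- **Theorem 3** combines these into a necessary and sufficient condition.

Section 2 recalls the background. Section 3 describes the point set and states the results. Section 4 applies them to standard models, and Section 5 discusses their limitations. All proofs are in the appendices.

## 2 Background

### 2.1 Inference through the Sliced Wasserstein Distance

For probability measures $\mathbb P,\mathbb Q$ on $\mathbb R^d$ with finite first moments, put $\nu=\mathbb P-\mathbb Q$. Then
$$
SW_1(\mathbb P,\mathbb Q)=\int_{S^{d-1}}w_\nu(\xi)\,d\xi,
\qquad
w_\nu(a)=\int_{\mathbb R}\big|\nu\{x:\langle a,x\rangle\le t\}\big|\,dt, \tag{1}
$$
where $d\xi$ is the uniform probability measure. The quantity $w_\nu(a)$ is the Wasserstein distance between the two laws of $\langle a,x\rangle$. It is homogeneous of degree one in $a\in\mathbb R^d$.

Let $\mathbb Q^m$ be the empirical measure of $m$ observations. The triangle inequality bounds the effect of simulation:
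$$
\big|SW_1(\mathbb P_\theta,\mathbb Q^m)-SW_1(\mathbb P_\theta^n,\mathbb Q^m)\big|\le SW_1(\mathbb P_\theta,\mathbb P_\theta^n). \tag{2}
$$
The statistical error is of order $m^{-1/2}$. A linear rate in (2) would therefore justify the budget $n\approx\sqrt m$ proposed in [16].

### 2.2 Known Rates

We use two known results as benchmarks.

**Proposition 1** (see [14]). *If $\mathbb P$ has a finite third moment and $\mathbb P^n$ consists of $n$ independent realisations, then $\mathbb E\,SW_1(\mathbb P,\mathbb P^n)=O(n^{-1/2})$.*

This follows from (1) by bounding the mean absolute error for each half-space by its standard deviation.

**Proposition 2** (Chen and Travaglini [6]; see also [15]). *For the uniform distribution on a cube in $\mathbb R^d$, $d\geq2$, there are arbitrarily large regular grids with $SW_1(\mathbb P,\mathbb P^n)=O(n^{-1}(\log n)^d)$.*

Proposition 2 shows that the $L^2$ lower bounds of Beck and Alexander [1, 2] do not transfer to $SW_1$. Its proof relies on the flatness of hyperplanes. A nonlinear generator pulls hyperplanes back to curved surfaces, so that proof does not extend to inverse transform sampling.

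## 3 Sample Complexity in Sliced Wasserstein Distance

**Notation.** We write $A\lesssim B$ for $A\le CB$ with $C$ independent of $n$. A *polyhedron* is a set defined by finitely many strict or weak linear inequalities. A map is *piecewise affine* if its domain is partitioned into finitely many polyhedra, on each of which it is affine. It need not be continuous. A smooth map is *tempered* if it and each of its derivatives grow at most polynomially. A probability density $\rho>0$ is *regular* if $\log\rho$ is tempered and all moments are finite. The standard Gaussian distribution function $\Phi$ acts coordinatewise.

### 3.1 A Point Set which Keeps Hyperplanes Flat

We produce a non-uniform density on $\mathbb R^k$ by adding uniform variables. Addition is linear, so it pulls polyhedra back to polyhedra.

Fix $q\ge2$, and let $B$ be the density of a sum of $q$ independent uniform points of $[0,1]^k$. This is a tensor B-spline. For a mesh size $h$ and $j\in\mathbb Z^k$, put $B_j(z)=h^{-k}B(z/h-j)$. The construction has three steps.

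1. Find finitely many $c_j\ge0$ with $\sum_jc_jB_j\le\rho$ and $\sum_jc_j=1-O(1/n)$. Formula (4) below gives them explicitly. Put $n_j=\lfloor nc_j\rfloor$.
2. Draw $\alpha,\Delta$ independently and uniformly from $[0,1)^{qk}$. Split the Kronecker point $v_i=\Delta+i\alpha \bmod 1$ into blocks $v_i^{(1)},\dots,v_i^{(q)}\in[0,1)^k$. For each $j$, output
$$h\big(j+v_i^{(1)}+\dots+v_i^{(q)}\big),\qquad i=1,\dots,n_j.$$
3. Draw the remaining $n_*=n-\sum_jn_j$ points independently from the density $(n\rho-\sum_jn_jB_j)/n_*$. Permute all $n$ points at random.

Mixtures of hat functions were combined with QMC in [7], and the low discrepancy of generic lattices for polyhedra is classical [18]. Here splines of arbitrarily high order are realised as projections of a single Kronecker sequence. This keeps the number of components below $n^\varepsilon$ while preserving flatness.

### 3.2 Technical Assumptions

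**Assumption 1 (flat models).** $\mathbb P_\theta$ is the law of $A_\theta(Z)$, where $Z$ has a regular density $\rho$ on $\mathbb R^k$ and $A_\theta:\mathbb R^k\to\mathbb R^d$ is piecewise affine.

**Assumption 2 (curved models).** $\mathbb P_\theta$ has a finite first moment. In some open set, its support is a $C^\infty$ embedded submanifold of dimension $k\ge2$ whose second fundamental form is not identically zero. On this submanifold, $\mathbb P_\theta$ dominates a positive multiple of surface measure.

Assumption 2 is local, and it asks for curvature in only one direction. Cylinders, cones and saddles all qualify.

**Assumption 3 (injective generators).** $G_\theta=T\circ\Phi^{-1}$, where $T:\mathbb R^s\to\mathbb R^d$ is tempered and has a tempered left inverse $S:\mathbb R^d\to\mathbb R^s$.

### 3.3 Sample Complexity for Flat Models

**Theorem 1.** *Let $\rho$ be a regular density on $\mathbb R^k$ and let $\varepsilon>0$. For every $n$ there are random points $z_1,\dots,z_n$, each with density $\rho$, with the following properties.*

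*(a) For every polyhedron $K$ defined by at most $F$ inequalities,*
$$
\mathbb E\Big|\frac1n\sum_{i=1}^n\mathbf 1_K(z_i)-\int_K\rho\Big|\le C_{\rho,\varepsilon,F}\;n^{-1+\varepsilon}.
$$

*(b) For every model satisfying Assumption 1 with this $\rho$, the measure $\mathbb P^n_\theta=\frac1n\sum_i\delta_{A_\theta(z_i)}$ satisfies*
$$
\mathbb E\,SW_1(\mathbb P_\theta,\mathbb P_\theta^n)=O(n^{-1+\varepsilon}).
$$

**Corollary 1.** *In the setting of Theorem 1(b),*
$$
\mathbb E\sup_{\mathbb Q^m}\big|SW_1(\mathbb P_\theta,\mathbb Q^m)-SW_1(\mathbb P_\theta^n,\mathbb Q^m)\big|=O(n^{-1+\varepsilon}).
$$

The proofs are in Appendix B.1. Thus $m^{1/2+o(1)}$ simulations match the statistical error. The points do not depend on $A_\theta$. The proof treats each direction separately, so it also covers estimators with finitely many slices, chosen independently of the points.

### 3.4 Sample Complexity for Curved Models

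**Theorem 2.** *Suppose Assumption 2 holds. For every $\varepsilon>0$ there is $c>0$ such that every probability measure $\mu$ on at most $n$ points of the support of $\mathbb P_\theta$ satisfies*
$$
SW_1(\mathbb P_\theta,\mu)\ge c\,n^{-1+\frac1{2k+2}-\varepsilon}.
$$

**Corollary 2.** *Suppose also that $\mathbb P_\theta$ has a finite third moment and that the data are independent draws from it. If the left side of (2) has expectation $O(m^{-1/2})$, then $n\ge m^{\frac{k+1}{2k+1}-o(1)}$.*

The proofs are in Appendix B.2. The points and weights may be chosen with full knowledge of the model. For a curved surface, at least $m^{3/5-o(1)}$ simulations are necessary.

The main tool is an $L^1$ inequality for functions whose spectrum lies near a parabola (Lemma 2). It adapts Fournier's proof of Paley's theorem on lacunary coefficients [9]. Versions of Paley's theorem for convex curves are due to Yudin [19]. We apply the inequality one scale at a time, in the way that estimates are transferred to cones in decoupling theory [4, 17].

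The exponent in Theorem 2 is close to the best possible.

**Proposition 3.** *For every $k\ge2$ there is a model satisfying Assumption 2 for which suitable sets of $n$ equally weighted realisations achieve $SW_1(\mathbb P,\mathbb P^n)\le n^{-1+\frac1{2k+1}+o(1)}$.*

The dependence of the points on $\rho$ in Theorem 1 is also necessary: no fixed set of latent points serves all smooth flat models.

**Proposition 4.** *Let $T_\theta(z)=(z_1,z_2+\theta z_1^2)$ and $G_\theta=T_\theta\circ\Phi^{-1}$. For every $\varepsilon>0$ there is $c>0$ such that any $n$ latent points, used for all $\theta$, satisfy*
$$
\int_{-1}^1SW_1(\mathbb P_\theta,\mathbb P_\theta^n)\,d\theta\ge c\,n^{-5/6-\varepsilon}.
$$

Both propositions are proved in Appendix B.3.

### 3.5 A Characterisation of the Linear Rate

Let $e_n(\mathbb P)$ be the infimum of $SW_1(\mathbb P,\frac1n\sum_i\delta_{x_i})$ over $x_1,\dots,x_n$ in the support of $\mathbb P$.

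**Theorem 3.** *Under Assumption 3, $e_n(\mathbb P_\theta)=n^{-1+o(1)}$ if and only if $s=1$ or $T(\mathbb R^s)$ is an affine subspace. In all other cases,*
$$e_n(\mathbb P_\theta)\ge n^{-1+\frac1{2s+2}-o(1)}.$$

The proof is in Appendix B.4. The affine case includes every generator satisfying Assumption 3 with $s=d$.

## 4 Examples

**Gaussian and g-and-k models.** Nondegenerate Gaussian densities are regular. The multivariate g-and-k model of [16] applies
$$z\mapsto\theta_1+\theta_2\big(1+0.8\tanh(\theta_3z/2)\big)(1+z^2)^{\theta_4}z$$
to each coordinate of a Gaussian vector, which we take to be nondegenerate. If $\theta_2>0$ and $\theta_4\ge0$, this map has derivative at least $0.04\,\theta_2$, because $\tanh y+y\operatorname{sech}^2y\ge-1.2$. Assumption 3 then holds with $s=d$, and the optimal rate is $n^{-1+o(1)}$.

**Generative neural networks.** A ReLU network with Gaussian input satisfies Assumption 1. The latent points $u_i=\Phi(z_i)$ are marginally uniform and can be computed before the network is known. With uniform input, Lemma 1 gives the rate $n^{-1}$ up to logarithms. In contrast, consider a softplus decoder with $s=2$, such as the one in [16]. If it is an embedding with non-planar range, its error is at least $n^{-5/6-o(1)}$. For $SW_1$, smoothing the activation function can therefore worsen the best possible rate.

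**Observation noise.** Let $Y$ be the output of any bounded simulator, and add independent standard Gaussian noise. Up to a constant, the log-density of the sum is
$$-|x|^2/2+\log\mathbb E\,e^{\langle x,Y\rangle-|Y|^2/2}.$$
The derivatives of the second term are cumulants of a bounded random vector. The density is thus regular, and Theorem 1 applies whatever the latent dimension or smoothness of the simulator.

## 5 Conclusion

An essentially linear rate in $SW_1$ is attainable for flat models in every dimension. It is unattainable for curved models of dimension at least two.

The results have several limitations. Theorem 1 loses a factor $n^\varepsilon$ rather than a power of $\log n$. Its constants are large, and we make no claim about moderate sample sizes. The construction uses $\rho$, which is known for a ReLU network with Gaussian input but may be intractable for other models. Theorem 2 concerns points in the support of the model, and its exponent does not exactly match that of Proposition 3. We expect $1/(2k+1)$ to be the correct universal gap.

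# Appendix

Appendix A proves two lemmas in Fourier analysis. Appendix B proves the results of the main text. The *spectrum* of a function is the support of its Fourier transform.

## A Preliminary Results

**Lemma 1.** *Let $\alpha,\Delta$ be independent and uniform on $[0,1)^D$, and let $v_i=\Delta+i\alpha\bmod1$. Let $K\subset\mathbb R^D$ be a polyhedron defined by $F$ inequalities. For $n\ge3$ and $N\le n$,*
$$
\mathbb E\Big|\sum_{i=1}^N\mathbf 1_K(v_i)-N\operatorname{vol}(K\cap[0,1]^D)\Big|\le C_{D,F}(\log n)^{D+F+1}.
$$

*Proof.* On the cube, write $\mathbf 1_K(v)=\prod_{j=1}^F\mathbf 1_{I_j}(\langle a_j,v\rangle)$, with unit vectors $a_j$ and intervals $I_j$ of length at most $\sqrt D$. Put $I_0=[0,1-1/n]$ and $\chi_j=\mathbf 1_{I_j}*n\mathbf 1_{[0,1/n]}$. Define
$$
f(v)=\prod_{r=1}^D\chi_0(\langle e_r,v\rangle)\prod_{j=1}^F\chi_j(\langle a_j,v\rangle).
$$
This function is continuous, vanishes on the boundary of the cube, and is within $O(1/n)$ of $\mathbf 1_K$ in $L^1([0,1]^D)$. Each $v_i$ is uniform, so replacing $\mathbf 1_K$ by $f$ costs $O(N/n)$ in expectation.

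We have $|\hat\chi_j(t)|\lesssim b(t):=\min(1,|t|^{-1},nt^{-2})$. The Fourier coefficients of $f$ therefore satisfy
$$
|\hat f(l)|\le M(l):=C\int_{\mathbb R^F}\prod_{j}b(t_j)\prod_r b\Big(l_r-\sum_jt_ja_{j,r}\Big)\,dt,\qquad l\in\mathbb Z^D.
$$
Both $\int b$ and $\sup_t\sum_{l\in\mathbb Z}b(l-t)$ are $O(\log n)$. Hence $\sum_lM(l)\lesssim(\log n)^{D+F}$. Summing geometric series gives
$$
\Big|\sum_{i=1}^Nf(v_i)-N\!\int\! f\Big|\le Y(\alpha):=\sum_{l\ne0}M(l)\min\big(n,\operatorname{dist}(\langle l,\alpha\rangle,\mathbb Z)^{-1}\big). \tag{3}
$$
For $l\neq0$, the number $\langle l,\alpha\rangle$ is uniform modulo one. Thus $\mathbb EY\lesssim(\log n)^{D+F+1}$. ∎

The majorant $Y$ depends on $K$ only through the normals $a_j$.

**Lemma 2.** *Let $A\ge1$, and let $V,W$ be real linear forms on the frequency space of $\mathbb R^D$. Let $f$ be a Schwartz function with compact spectrum in $\{|W-V^2|\le A\}$. Let $K_j$ be complex measures of total variation at most one, indexed by $J$ distinct integers $j$. Suppose $K_j*f$ has spectrum in $\{|V-j|\le A\}$. Then*
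$$
\sum_j\|K_j*f\|_1\le C_A\sqrt J\,\|f\|_1 .
$$

*Proof.* Fix a smooth $\beta$ equal to one on $[-1,1]^2$ and supported in $[-2,2]^2$. The function
$$\beta\Big(\frac{V-j}A,\frac{W-2jV+j^2}{2A^2}\Big)$$
equals one on the spectrum of $K_j*f$. It is the Fourier transform of a measure $L_j$ whose total variation is bounded by an absolute constant $C$. Apply the adjoint of convolution with $L_j*K_j$ to the complex sign of $K_j*f$. This gives a function $g_j$ with
$$|g_j|\le C,\qquad\int f\bar g_j=\|K_j*f\|_1,$$
whose spectrum lies in $\{|V-j|\le2A,\ |W-V^2|\le8A^2\}$.

After splitting into residue classes, we may assume that distinct indices differ by at least $8A$. Put $\gamma=J^{-1/2}$, and let $G$ be the upper right entry of the product
$$
\prod_j\begin{pmatrix}1&\gamma g_j\\-\gamma\bar g_j&1\end{pmatrix},
$$
taken in increasing order of $j$. Each factor is $(1+\gamma^2|g_j|^2)^{1/2}$ times a unitary matrix, so $|G|\le e^{C^2/2}$. Expanding the product,
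$$
G=\gamma\sum_jg_j+\sum_{l\ge1}(-1)^l\gamma^{2l+1}\sum_{j_1<\dots<j_{2l+1}}g_{j_1}\bar g_{j_2}g_{j_3}\cdots g_{j_{2l+1}}.
$$

Consider a product with $l\ge1$. Its spectrum lies in the closure of the set of alternating sums of frequencies of its factors. Write $(V_i,W_i)$ for the values of the two forms at these frequencies. The gaps $a_i=V_{2i}-V_{2i-1}$ and $b_i=V_{2i+1}-V_{2i}$ are at least $4A$. We have the identity
$$
\sum_i(-1)^{i+1}V_i^2-\Big(\sum_i(-1)^{i+1}V_i\Big)^2=2\sum_{1\le i'\le i\le l}a_{i'}b_i.
$$
To check it, translate so that $V_1=0$. The two sums on the left are then $\sum_ib_i(V_{2i}+V_{2i+1})$ and $\sum_ib_i$.

On the spectrum of the product, it follows that
$$W-V^2\ge16A^2l(l+1)-8A^2(2l+1)\ge8A^2.$$
Every such product is therefore orthogonal to $f$. Hence $\gamma\sum_j\|K_j*f\|_1=\int f\bar G\le e^{C^2/2}\|f\|_1$. ∎

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1 and Corollary 1

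It suffices to treat large $n$, since independent points will do for the rest. Fix an integer $q>16k/\varepsilon$ with $q\ge2$.

We first recall spline quasi-interpolation [8]. The transform $\hat B$ vanishes to order $q$ at the nonzero points of the dual lattice. Poisson summation thus gives $\sum_jp(j)B(z-j)=(p*B)(z)$ for polynomials $p$ of degree less than $q$. On these polynomials, convolution with $B$ is the identity plus a nilpotent differential operator with constant coefficients. It therefore has an inverse $L_1$, where $L_h=1+\sum_{0<|\beta|<q}l_\beta h^{|\beta|}\partial^\beta$. By scaling,
$$\sum_j(L_hp)(hj)\,B(z/h-j)=p(z).$$

Since $\rho$ is regular, we can choose $0<\gamma\le1/q$ such that, with $R=n^\gamma$,
$$|\partial^\beta\rho(z)|\lesssim n^{1/q}\rho(z)\qquad(|\beta|\le q,\ |z|\le 3R).$$
Put $h=n^{-3/q}$. On $\{|z|\le2R\}$ we then have $L_h\rho=(1+o(1))\rho>0$. On the same set, $\rho$ varies by a bounded factor over distances $O(h)$. Applying the reproduction formula to the Taylor polynomial of $\rho$ at $z$ gives
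$$
\sum_j(L_h\rho)(hj)B(z/h-j)=\rho(z)\big(1+O(h^qn^{1/q})\big)=\rho(z)\big(1+O(n^{-2})\big)
$$
for $|z|\le R+1$. All terms of this sum are nonnegative.

Define
$$
c_j=(1-1/n)\,h^k(L_h\rho)(hj)\quad\text{for }|hj|\le R, \tag{4}
$$
and $c_j=0$ otherwise. Then $\sum_jc_jB_j\le\rho$ everywhere, and $\sum_jc_jB_j\ge(1-2/n)\rho$ on $\{|z|\le R-1\}$. All moments of $\rho$ are finite, so $\sum_jc_j=1-O(1/n)$. The number $I$ of components is $O((R/h)^k)=O(n^{\varepsilon/4})$, and $n_*\le I+O(1)$.

Now run the construction of Section 3.1. A point from component $j$ has density $B_j$. The average of the $n$ marginal densities is therefore $\rho$, and after permutation each point has density $\rho$.

The preimage of $K$ under $v\mapsto h(j+v^{(1)}+\dots+v^{(q)})$ is a polyhedron defined by at most $F$ inequalities. By Lemma 1, the mean error in (a) is at most
$$
\frac1n\Big(n_*+CI(\log n)^{qk+F+1}\Big)\lesssim n^{-1+\varepsilon/2}.
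$$

For (b), let $\nu=\mathbb P_\theta-\mathbb P^n_\theta$ and fix a unit vector $\xi$. The set $\{z:\langle\xi,A_\theta(z)\rangle\le t\}$ is a disjoint union of boundedly many polyhedra, each defined by boundedly many inequalities. The range $|t|\le n^{\varepsilon/2}$ thus contributes $O(n^{-1+\varepsilon})$ to $\mathbb E\,w_\nu(\xi)$. For larger $|t|$, the exact marginals bound the expected integrand in (1) by $2\Pr(|A_\theta(Z)|\ge|t|)$. These values of $t$ contribute $O(1/n)$. Both bounds are uniform in $\xi$, which proves (b). Corollary 1 follows from (2). ∎

### B.2 Proof of Theorem 2 and Corollary 2

The proof cuts the error measure into small cubes. The discreteness of $\mu$ forces an error on these cubes, and curvature limits the cancellation between them.

#### B.2.1 Set-up

Write $\mathbb P=\mathbb P_\theta$, $\nu=\mathbb P-\mu$ and $\delta=SW_1(\mathbb P,\mu)$. Fix a small $\varepsilon>0$. It suffices to treat large $n$, since the class of admissible $\mu$ grows with $n$. We write $\mathrm{neg}$ for a *negligible* quantity, meaning one that is $O(n^{-L})$ for every $L$, uniformly in $\mu$ and in the parameters that vary with $n$.

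After an isometry, write $x=(u,y)\in\mathbb R^k\times\mathbb R^{d-k}$, with the support near the origin given by the graph $x(u)=(u,g(u))$. We can arrange that
$$g(0)=0,\quad Dg(0)=0,\quad D^2g_1(0)\text{ is diagonal},\quad \partial_1^2g_1(0)=2\kappa\ne0.$$

Let $J$ be a large integer, to be chosen independently of $n$. Let $U\subset\mathbb R^k$ be the ball of radius $2J^{-2}$ about the origin. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, with $\chi(0)=1$ and support in the ball of radius $J^{-2}$. For large $J$, we have $\|Dg\|\le1/2$ on $U$, the measure $\chi\nu$ is carried by $x(U)$, and $\mathbb P\ge c\,du$ on $x(U)$.

#### B.2.2 Low frequencies

The first estimate does not use curvature. It is a local comparison in the spirit of [5].

**Lemma 3.** *Let $1\le R\le n$, and suppose $|\partial^\beta\Theta|\le C_\beta R^{|\beta|}$ on $U$ for all $\beta$. Then*
$$
\Big|\int\chi(x)\Theta(u)\,d\nu(x)\Big|\lesssim n^{(d+1)\varepsilon}R^{k+1/2}\delta+\mathrm{neg}.
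$$

*Proof.* Multiplying by a fixed cutoff, we may assume that $\Theta$ has compact support in $U$. Let $E$ be a $k\times(d-k)$ matrix with independent entries uniform on $[-1/d,1/d]$, and put $\pi(u,y)=u+Ey$. The map $u\mapsto\pi x(u)$ is a diffeomorphism of $U$ onto its image, with bounds uniform in $E$. Hence $\Theta(u)=\Theta_E(\pi x(u))$ for a compactly supported $\Theta_E$ obeying derivative bounds of the same form. The function $F(x)=\chi(x)\Theta_E(\pi x)$ agrees with $\chi\Theta$ on the support of $\nu$.

The transform $\hat F$ is the convolution of $\hat\chi$ with $\hat\Theta_E$, the latter placed on the subspace $\mathcal V=\{(\zeta,E^\top\zeta):\zeta\in\mathbb R^k\}$. So the integral of $|\hat F|$ is negligible outside
$$\{\zeta:\ |\zeta|\le n^\varepsilon R,\ \operatorname{dist}(\zeta,\mathcal V)\le n^\varepsilon\}.$$
Along a unit direction $\xi$, this set ends at the radius $r(\xi)=n^\varepsilon\min(R,\operatorname{dist}(\xi,\mathcal V)^{-1})$.

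Integration by parts gives $|\hat\nu(r\xi)|\le r\,w_\nu(\xi)$. The function $r\mapsto\hat F(r\xi)$ is the transform of a bounded function with bounded support, so its $L^2$ norm is $O(1)$. Fourier inversion in polar coordinates and Cauchy–Schwarz yield
$$
\Big|\int F\,d\nu\Big|\lesssim\int_{S^{d-1}}w_\nu(\xi)\,r(\xi)^{d+1/2}\,d\xi+\mathrm{neg}. \tag{5}
$$

Write $\xi=(\xi_u,\xi_y)$. Then $\operatorname{dist}(\xi,\mathcal V)\ge\frac12|\xi_y-E^\top\xi_u|$. This is bounded below if $|\xi_u|\le1/4$. Otherwise $E^\top\xi_u$ has a bounded density on $\mathbb R^{d-k}$. Therefore $\Pr(\operatorname{dist}(\xi,\mathcal V)\le t)\lesssim t^{d-k}$, which gives $\mathbb E\,r(\xi)^{d+1/2}\lesssim n^{(d+1)\varepsilon}R^{k+1/2}$. Averaging (5) over $E$ completes the proof. ∎

#### B.2.3 Cutting into cubes

Put $\gamma=(1+J^{-2})^{1/2}$. Choose a smooth, real, even function $b$ equal to one on $[-1,1]$ and supported in $[-\gamma,\gamma]$. Then $p(T)=(b(T/\gamma)-b(T))\mathbf 1_{T>0}$ is supported in $[1,1+J^{-2}]$. For a frequency $\Lambda\in[n^\varepsilon,n^2]$ and a finite signed measure $\lambda$, define
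$$
X[\lambda](a,t)=\iint p(\tau/\Lambda)\,e^{i\tau(\langle a,x\rangle-t)}\,d\tau\,d\lambda(x),
\qquad
N_r(\lambda)=\int_{|a-e_k|\le r}\int_{\mathbb R}|X[\lambda](a,t)|\,dt\,da.
$$
Here $a\in\mathbb R^d$, and $e_k$ is the direction of $u_k$. Uniformly in $a$, we have $\int|X[\lambda](a,t)|\,dt\lesssim\|\lambda\|$. Integration by parts gives $\int|X[\nu](a,t)|\,dt\lesssim\Lambda w_\nu(a)$. Hence
$$
N_{1/2}(\nu)\lesssim\Lambda\int_{|a-e_k|\le1/2}w_\nu(a)\,da\lesssim\Lambda\delta. \tag{6}
$$

Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. For $j\in\mathbb Z^k$, put $\psi^\sigma_j(u)=\prod_i\psi(u_i/\sigma-j_i)$. Let $\eta=n^{-\varepsilon/2}$.

**Lemma 4.** *There is a constant $C_0$, independent of $J$ and $\varepsilon$, with the following property for large $n$. Let $\sigma\le1/J$ and $r+(k+2)\eta\le1/J$. Let $\lambda$ have total variation at most $2$, and suppose it is carried by the part of $x(U)$ above a cube of side $2J\sigma$. If $\Lambda\sigma\ge n^\varepsilon$, then*
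$$
\sum_{j\in\mathbb Z^k}N_r(\psi_j^\sigma\lambda)\le C_0J^{k-1}N_{r+(k+2)\eta}(\lambda)+\mathrm{neg}.
$$
*If $\Lambda\sigma^2\ge n^\varepsilon$, the same bound holds with $J^{k-3/2}$ in place of $J^{k-1}$.*

*Proof.* In this proof, only the constants in negligible terms depend on $J$ or $\varepsilon$. We cut one coordinate at a time. For $j\in\mathbb Z$, write $\psi_{i,j}=\psi(u_i/\sigma-j)$. In each coordinate, only $O(J)$ indices contribute.

*Step 1: a single cut.* Fix a smooth $p_1$ supported in $[1/2,3]$ and equal to one on $[1,2]$. Write
$$\psi(V/T)\,p_1(T)=\iint\phi(\alpha,\beta)\,e^{i(\alpha V-\beta T)}\,d\alpha\,d\beta,$$
where $\phi$ is a fixed Schwartz function. Substituting $T=\tau/\Lambda$ and $V=T(u_i/\sigma-j)$ gives
$$
X[\psi_{i,j}\lambda](a,t)=\iint\phi(\alpha,\beta)\,X[\lambda]\Big(a+\frac{\alpha e_i}{\Lambda\sigma},\ t+\frac{\alpha j+\beta}{\Lambda}\Big)\,d\alpha\,d\beta. \tag{7}
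$$
Up to a negligible error, we may restrict to $|\alpha|,|\beta|\le n^{\varepsilon/2}$. Then $a$ moves by at most $\eta$. Consequently
$$
\sum_jN_r(\psi_{i,j}\lambda)\le CJ\,N_{r+\eta}(\lambda)+\mathrm{neg}. \tag{8}
$$

*Step 2: no loss in the coordinate $u_k$.* Choose $x(u^0)$ in the support of $\lambda$, and put $c(a)=\langle a-e_k,x(u^0)\rangle$. For $|a-e_k|\le1/J$, we have $\langle a,x\rangle=u_k+c(a)+O(\sigma)$ on that support. Since $\Lambda\sigma\ge n^\varepsilon$, all but a negligible part of $N_r(\psi_{k,j}\lambda)$ comes from the region
$$|t-c(a)-j\sigma|\le C\sigma.$$
The restricted shifts in (7) change $t-c(a)$ by $(\alpha(j-u_k^0/\sigma)+\beta)/\Lambda=O(J\eta\sigma)$. This is at most $\sigma$ for large $n$. The regions, enlarged by this amount, have bounded overlap as $j$ varies. Hence
$$
\sum_jN_r(\psi_{k,j}\lambda)\le C\,N_{r+\eta}(\lambda)+\mathrm{neg}. \tag{9}
$$

*Step 3: a square root in the coordinate $u_1$.* Suppose $\Lambda\sigma^2\ge n^\varepsilon$. Let $\lambda'=\psi_{2,j_2}\cdots\psi_{k,j_k}\lambda$, and now choose $x(u^0)$ in the support of $\lambda'$. Define the affine functions
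$$
\ell_1(x)=\frac{u_1-u_1^0}\sigma,\qquad
\ell_2(x)=\frac{y_1-g_1(u^0)-Dg_1(u^0)(u-u^0)}{\kappa\sigma^2}.
$$
On the support of $\lambda'$, we have $|\ell_1|\le2J$ and $|u_i-u_i^0|\le2\sigma$ for $i\ge2$. The Hessian of $g_1$ on $U$ is within $O(J^{-2})$ of its diagonal value at the origin. Taylor's formula thus gives $\ell_2=\ell_1^2+O(1)$ on this support.

To the frequency of $e^{i(\langle\zeta,a\rangle-\tau t)}$, assign the linear forms
$$V=\frac\tau\Lambda\,\ell_1(\zeta/\tau),\qquad W=\frac\tau\Lambda\,\ell_2(\zeta/\tau).$$
On the spectrum of $X[\lambda']$, the point $\zeta/\tau$ lies in the support of $\lambda'$, and $|\tau/\Lambda-1|\le J^{-2}$. So $V=O(J)$ and $W-V^2=O(1)$ there.

Let $\omega(a)$ be the indicator of $\{|a-e_k|\le r+2\eta\}$ convolved with $n^{\varepsilon d}\varphi(n^\varepsilon a)$. Here $\varphi$ is a fixed Schwartz function with integral one and spectrum in the unit ball. The function $\omega$ is bounded, and $\omega-1$ is negligible on $\{|a-e_k|\le r+\eta\}$. The integral of $|\omega|$ outside $\{|a-e_k|\le r+3\eta\}$ is also negligible.

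Put $f=\omega X[\lambda']$, a Schwartz function with compact spectrum. Multiplication by $\omega$ leaves $\tau$ unchanged and moves $\zeta$ by at most $n^\varepsilon$. It therefore moves $V$ by at most $n^\varepsilon/(\Lambda\sigma)\le1/J$, and $W$ by $O(1)$. Thus $W-V^2=O(1)$ on the spectrum of $f$.

Let $K_j$ be the convolution operator (7) with $i=1$. Its multiplier is $\psi(\zeta_1/(\tau\sigma)-j)\,p_1(\tau/\Lambda)$. On the spectrum of $K_jf$ we then have $V=j-j_0+O(1)$, where $j_0$ is the integer nearest to $u^0_1/\sigma$. Moreover, $K_jf$ differs negligibly from $X[\psi_{1,j}\lambda']$ in $L^1$ over $\{|a-e_k|\le r\}\times\mathbb R$. Lemma 2 gives
$$
\sum_jN_r(\psi_{1,j}\lambda')\le C\sqrt J\,\|f\|_1+\mathrm{neg}\le C\sqrt J\,N_{r+3\eta}(\lambda')+\mathrm{neg}. \tag{10}
$$

Finally, use (9) in coordinate $k$ and (8) in coordinates $2,\dots,k-1$. In coordinate $1$, use (8) for the first claim and (10) for the second. Coordinates $1$ and $k$ are distinct because $k\ge2$. ∎

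#### B.2.4 Completion of the proof

Choose $J\ge C_0^{1/\varepsilon}$. Let $\sigma=J^{-l}$, where the integer $l$ is chosen so that $n^{-1/(k+1)}\le\sigma<Jn^{-1/(k+1)}$. We claim that
$$
\sum_jN_{1/(2J)}(\psi_j^\sigma\chi\nu)\lesssim n^{2\varepsilon}\sigma^{1-k}\Lambda^{3/4}\delta+\mathrm{neg}
\qquad\text{for } n^\varepsilon\sigma^{-1}\le\Lambda\le n^\varepsilon\sigma^{-2}. \tag{11}
$$

At scale one, there are boundedly many nonzero cutoffs $\psi_j^1\chi$, and each is a fixed smooth function. The argument for (7), with $V\in\mathbb R^d$, represents $X[\psi^1_j\chi\nu]$ as a Schwartz average of translates of $X[\nu]$ at scale $1/\Lambda$. By (6),
$$\sum_jN_{1/J}(\psi_j^1\chi\nu)\lesssim\Lambda\delta+\mathrm{neg}.$$

To pass from scale $J^{-i}$ to scale $J^{-i-1}$, apply Lemma 4 to each $\psi_j^{J^{-i}}\chi\nu$. Then merge the pieces with the same fine index, using the triangle inequality and $\sum_j\psi_j^{J^{-i}}=1$. Over all $l=O(\log n)$ steps, the radius decreases by $o(1)$. Negligible errors are multiplied by at most a power of $n$, and the constants contribute $C_0^l\le n^\varepsilon$.

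The factors $J^{k-1}$ contribute $\sigma^{1-k}$. Every step whose fine scale is at least $n^{\varepsilon/2}\Lambda^{-1/2}$ gains an additional $J^{-1/2}$. This threshold is at least $\sigma$, so the total gain is $O(n^{\varepsilon/4}\Lambda^{-1/4})$. This proves (11).

We now construct a test function which vanishes on the atoms of $\mu$. Fix $a$ with $|a-e_k|\le1/(2J)$, and put $\ell=c_0\sigma^2$ for a small constant $c_0$. Let $\mathcal E_j$ be the set of values $\langle a,x\rangle$ at atoms with $\psi_j^\sigma\chi(x)\ne0$. Then $\sum_j|\mathcal E_j|\le2^kn$. Mollifying the indicator of $\{\operatorname{dist}(\cdot,\mathcal E_j)>\ell\}$ gives a function $H_j:\mathbb R\to[0,1]$. It vanishes on $\mathcal E_j$, equals one at distance more than $2\ell$ from $\mathcal E_j$, and satisfies $|H_j^{(i)}|\le C_i\ell^{-i}$.

On $U$ we have $\partial_{u_k}\langle a,x(u)\rangle\ge1/2$. So the part of $U\cap\operatorname{supp}\psi_j^\sigma$ where $H_j(\langle a,x(u)\rangle)\ne1$ has volume $O(|\mathcal E_j|\sigma^{k-1}\ell)$. The integrand below is nonnegative and vanishes on the atoms of $\mu$. Hence
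$$
\sum_j\int\chi\,\psi_j^\sigma\,H_j(\langle a,x\rangle)\,d\nu
\ \ge\ c\int\chi(x(u))\,du-Cn\sigma^{k-1}\ell\ \ge\ c_1>0, \tag{12}
$$
provided $c_0$ is small enough.

Put $\Lambda_i=\gamma^in^\varepsilon/\sigma$, and let $I=O(\log n)$ be the first index with $\Lambda_I\ge n^\varepsilon\sigma^{-2}$. Decompose each $H_j$ in frequency according to
$$
1=b(\tau/\Lambda_0)+\sum_{i<I}p(|\tau|/\Lambda_i)+\big(1-b(\tau/\Lambda_I)\big).
$$
We bound the three contributions to (12).

- The high-frequency part of $H_j$ is uniformly negligible, since $\Lambda_I\ell\gtrsim n^\varepsilon$.
- The low-frequency parts give the function $\Theta(u)=\sum_j\psi_j^\sigma(u)H_j^{\mathrm{low}}(\langle a,x(u)\rangle)$. It satisfies the hypothesis of Lemma 3 with $R=\Lambda_0$.
- Since $|H_j|\le1$, and $H_j$ and $\nu$ are real, the band at $\Lambda=\Lambda_i$ contributes at most $C\sum_j\int|X[\psi_j^\sigma\chi\nu](a,t)|\,dt$.

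Integrate over $a$ and apply (11), using $\Lambda_i^{3/4}\le n^{\varepsilon}\sigma^{-3/2}$. For a constant $C_d$ depending only on $d$, we obtain
$$
1\lesssim n^{C_d\varepsilon}\sigma^{-k-1/2}\,\delta+\mathrm{neg}.
$$
Thus $\delta\gtrsim n^{-\frac{2k+1}{2k+2}-C_d\varepsilon}$. As $\varepsilon$ was arbitrary, Theorem 2 follows. ∎

For Corollary 2, the triangle inequality bounds $SW_1(\mathbb P_\theta,\mathbb P_\theta^n)$ by the left side of (2) plus $2SW_1(\mathbb P_\theta,\mathbb Q^m)$. Take expectations, and apply Proposition 1 and Theorem 2. ∎

### B.3 Proof of Propositions 3 and 4

*Proof of Proposition 3.* Let $Z$ be a sum of $k+1$ independent uniform points of $[0,1]^{k-1}$, and let $\vartheta$ be an independent uniform angle. The law $\mathbb P$ of $(\cos\vartheta,\sin\vartheta,Z)$ in $\mathbb R^{k+1}$ satisfies Assumption 2.

Put $L=\lceil n^{2/(2k+1)}\rceil$ and $n_j=\lfloor nj/L\rfloor-\lfloor n(j-1)/L\rfloor$. Above the angle $\vartheta_j=2\pi j/L$, place $n_j$ values of $Z$ obtained by adding the blocks of a Kronecker sequence. Use the same $\alpha$ for all $j$, with independent shifts $\Delta_j$.

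Consider a half-space with unit normal $\xi=(\xi_1,\xi_2,c)$, where $c\in\mathbb R^{k-1}\setminus\{0\}$. Only a bounded range of offsets $t$ matters. Given $\vartheta$, the half-space has probability
$$F_t(\vartheta)=H\Big(\frac{t-\xi_1\cos\vartheta-\xi_2\sin\vartheta}{|c|}\Big),$$
where $H$ is the distribution function of $\langle c,Z\rangle/|c|$. The error has three parts.

First, we replace the angular integral by the average over the $\vartheta_j$. The density $H'$ is a convolution of $k+1$ densities of uniformly bounded variation. Hence $\|H^{(i)}\|_1\lesssim1$ for $1\le i\le k+1$, and the chain rule gives $\iint|\partial_\vartheta^iF_t|\,d\vartheta\,dt\lesssim|c|^{1-i}$. By the periodic Euler–Maclaurin bound with $i=1$ and $i=k+1$, the error integrated over $t$ is
$$O\big(\min(L^{-1},L^{-k-1}|c|^{-k})\big).$$
For uniform $\xi\in S^k$, the vector $c$ is uniform in the unit ball of $\mathbb R^{k-1}$. The average error is therefore $O(L^{-k})$.

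Second, we replace the weights $1/L$ by $n_j/n$. Their partial sums differ by at most $1/n$, and $F_t$ has total variation at most two. Summation by parts bounds this error by $O(1/n)$.

Third, we replace the conditional laws by Kronecker points. The half-spaces arising for different $j$ are parallel, so the majorant $Y(\alpha)$ in (3) is common to all of them. Given $\alpha$, the $L$ counting errors for the smoothed functions are independent, centred and bounded by $Y(\alpha)$. The smoothing errors total $O(\sum_jn_j/n)=O(1)$. The third part thus has mean absolute value $O\big(n^{-1}(1+\sqrt L\,\mathbb EY)\big)$.

Altogether,
$$\mathbb E\,SW_1(\mathbb P,\mathbb P^n)\lesssim L^{-k}+n^{-1}\sqrt L\,(\log n)^C=n^{-\frac{2k}{2k+1}+o(1)}.\qquad∎$$

*Proof of Proposition 4.* Let $\delta$ now denote the integral in the statement. Push the Gaussian measure and the empirical measure of the points $\Phi^{-1}(u_i)$ forward under $z\mapsto(z_1,z_2,z_1^2)$. Call the images $\mathbb P$ and $\mu$. They are in the setting of Appendix B.2.1, with $k=2$ and $d=3$. That proof uses $\delta$ only through (6) and Lemma 3, so it suffices to verify these for the present $\delta$.

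If $|a-e_2|\le1/2$, then $\theta=a_3/a_2\in[-1,1]$, and
$$\langle a,(z_1,z_2,z_1^2)\rangle=\langle(a_1,a_2),T_\theta(z)\rangle.$$
Changing variables from $a_3$ to $\theta$ proves (6).

Next choose $\theta\in[-1,1]$ with $SW_1(\mathbb P_\theta,\mathbb P_\theta^n)\le\delta$. Transport $\chi(x(z))\Theta(z)$ by $T_\theta$ to a function $F$ on the plane. Apply the argument for (5) to $\mathbb P_\theta-\mathbb P_\theta^n$ in dimension two, with $r(\xi)=n^\varepsilon R$. This gives the bound $O((n^\varepsilon R)^{5/2}\delta)+\mathrm{neg}$, which implies the conclusion of Lemma 3. ∎

### B.4 Proof of Theorem 3

The set $\mathcal M=T(\mathbb R^s)=\{x:T(S(x))=x\}$ is a closed, connected, embedded submanifold. It is the support of $\mathbb P_\theta$, which has a positive smooth density on it.

For an open set of directions, the projection of $\mathbb P_\theta$ dominates a fixed multiple of Lebesgue measure on an interval of fixed length. Its mean distance to any set of $n$ points is then at least $c/n$. Hence $e_n(\mathbb P_\theta)\gtrsim1/n$ in all cases.

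Suppose $s=1$. Use the latent points $(i-\frac12)/n$, and let $\Phi_n$ be the empirical distribution function of their images under $\Phi^{-1}$. Then $|\Phi_n-\Phi|\le\min(n^{-1},\Phi,1-\Phi)$. Integration by parts against Lipschitz functions gives
$$
SW_1(\mathbb P_\theta,\mathbb P_\theta^n)\le\int|T'(z)|\,|\Phi_n(z)-\Phi(z)|\,dz\lesssim n^{-1}(\log n)^C.
$$

Suppose $\mathcal M$ is affine, and identify it isometrically with $\mathbb R^s$. The density of $\mathbb P_\theta$ satisfies
$$\log\rho(x)=\text{const}-|S(x)|^2/2+\log|\det DS(x)|.$$
Both $\det DS(x)$ and its reciprocal $\det DT(S(x))$ are tempered, so $\log\rho$ is tempered. All moments are finite because $T$ grows polynomially. Theorem 1 gives $e_n(\mathbb P_\theta)\lesssim n^{-1+\varepsilon}$ for every $\varepsilon>0$.

Finally, suppose $s\ge2$ and $\mathcal M$ is not affine. A connected submanifold with zero second fundamental form is open in an affine subspace, and equals that subspace if it is closed. The second fundamental form of $\mathcal M$ is therefore nonzero somewhere. Assumption 2 holds with $k=s$, and Theorem 2 gives the stated lower bound. ∎
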